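\documentclass[11pt,fleqn,leqno]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb,braket,enumitem,booktabs}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\Kb}[1]{\overline{\mathcal{K}_{#1}}}
\newcommand{\me}{\mathrm{me}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\linspan}{\mathrm{span}}
\newcommand{\Proj}[1]{\ket{#1}\!\bra{#1}}
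\newcommand{\fcc}{\overline{\chi}_f}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\title{Fixed-state asymptotic spectra of\\ graphs and non-commutative graphs,\\ and the universality of partially entangled pure states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study zero-error communication assisted by arbitrarily many copies of one fixed finite-dimensional state. Every such state defines an asymptotic spectrum of graphs, and one of non-commutative graphs, lying between the entanglement-assisted spectrum of Li and Zuiddam (IEEE Trans.\ Inf.\ Theory, 2021) and the unassisted spectrum. We ask which spectra arise in this way.

For pure states we prove that the spectrum depends only on whether the state is a product state, is maximally entangled, or is partially entangled, meaning that its nonzero Schmidt coefficients are not all equal. Every partially entangled pure state yields exactly the entanglement-assisted spectrum, and attains the entanglement-assisted zero-error capacity of every classical and quantum channel. The reason is a conversion theorem: sufficiently many copies of such a state can be turned into any pure state, exactly and with certainty, using a number of classical bits that does not depend on the target.

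For non-commutative graphs the three spectra are distinct; for graphs we do not decide whether the two entangled cases differ. In contrast, we prove that mixed states yield infinitely many distinct asymptotic spectra of graphs.
\end{abstract}

\section{Introduction}
This paper is about how entanglement-assisted zero-error communication depends on the \emph{state} that provides the assistance. Without assistance, the zero-error capacity of a classical channel with confusability graph $G$ is measured by the \emph{Shannon capacity}~\cite{Sha56}
\[
\Theta(G)=\lim_{n\to\infty}\alpha(G^{\boxtimes n})^{1/n}.
\]
Using Strassen's spectral theorem~\cite{Str88}, Zuiddam~\cite{Zui19} expressed $\Theta$ as the pointwise minimum over the \emph{asymptotic spectrum of graphs} $\bX(\cG,\leq)$. This is the set of normalized, additive and multiplicative graph parameters that are monotone under the cohomomorphism preorder~$\leq$. (Section~\ref{sec:prelim} contains the definitions.)

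Li and Zuiddam~\cite{LZ21} obtained the same duality for the \emph{entanglement-assisted} Shannon capacity $\Theta_*$~\cite{CLMW10,DSW13}. Their spectra $\bX(\cG,\leq_*)$ and $\bX(\cS,\leq_*)$ are defined by the entanglement-assisted preorder~\cite{CMR14,Sta16} on graphs and on \emph{non-commutative graphs} (nc-graphs), which are the confusability graphs of quantum channels. These spectra are now known to be large. Mghirbi and Douglas~\cite{MD26} found a continuum of points in $\bX(\cG,\leq_*)$, and Li~\cite{Li26} found a point that is smaller than the Lov\'asz theta function on some graphs.

In the definition of $\leq_*$, the shared state may be tailored to the channel and to the block length. Suppose instead that Alice and Bob own a source that emits copies of a single state~$\omega$. They may use as many copies as they like, and arbitrary local operations. This defines a preorder $\leq_\omega$, a capacity $\Theta_\omega$, and a spectrum with
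\[
\bX(\cG,\leq_*)\subseteq\bX(\cG,\leq_\omega)\subseteq\bX(\cG,\leq),
\]
and likewise for nc-graphs. \emph{Which spectra occur as $\omega$ varies, and is there a single state that yields the entanglement-assisted spectrum?} To our knowledge this question has not been considered before.

\subsubsection*{The choice of state in zero-error communication}
Earlier work compares arbitrary states with maximally entangled ones. The conjecture that maximally entangled states and projective measurements attain $\Theta_*(G)$ is discussed in~\cite{MR16,LZ21}. For a single channel use, the choice of state is known to matter. Stahlke~\cite{Sta16} constructed a quantum channel that carries many messages with a suitable state, and no information with a maximally entangled one. Man\v{c}inska~\cite{Man26} recently constructed a classical channel that carries ten messages with a suitable state, and at most nine with a maximally entangled one. Her channel comes from a game that self-tests its state, so an optimal code needs a prescribed ratio of Schmidt coefficients. One might therefore expect the spectrum of a pure state to vary with its Schmidt coefficients. We show that it hardly does.

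\subsubsection*{The communication cost of converting pure states}
By Nielsen's theorem~\cite{Nie99}, enough copies of any entangled pure state can be converted exactly into any other pure state if classical communication is free. In a coding problem the communication has to be paid for, and for a maximally entangled source its cost is unbounded~\cite{HW03,HL04}. The obstruction is known as \emph{entanglement spread}, and Harrow~\cite{Har09} asked how much communication is needed to convert between powers of two partially entangled states.

If a small error is allowed, the embezzling states of van Dam and Hayden~\cite{DH03} remove the need for communication; see~\cite{LSWW24} for the relation to infinite tensor products and type~III factors. Perfect embezzlement is impossible in the tensor product model~\cite{CLP17}. Closest to our method is the work of Coudron and Harrow~\cite{CH19}. They relate the cost of approximate conversion to an $\ell_\infty$ earth mover's distance between Schmidt spectra, and they show that EPR pairs are optimal up to a constant factor in bounded-error communication complexity. We use the same distance. Approximate conversion is of no use to us, however, since an arbitrarily small error in the state can destroy a zero-error code.

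\subsubsection*{Overview of our results}
For a pure state $\psi$, let $\kappa$ be the ratio of the largest to the smallest nonzero eigenvalue of its reduced state. We call $\psi$ \emph{partially entangled} if $\kappa>1$. Our main results concern an arbitrary partially entangled pure state $\psi$.
\begin{itemize}
\item For every pure state $\varphi$, some power $\psi^{\otimes N}$ can be converted into $\varphi$, exactly and with certainty, by local operations and one message with at most $256\lceil\kappa\rceil^6$ values (Theorem~\ref{thm:conv}). The number $N$ depends on $\varphi$, but the length of the message does not.
\item We have $\bX(\cG,\leq_\psi)=\bX(\cG,\leq_*)$ and $\bX(\cS,\leq_\psi)=\bX(\cS,\leq_*)$ (Theorem~\ref{thm:spectra}). As a consequence, the entanglement-assisted points of $\bX(\cS,\leq)$ are characterized by invariance under a single operation involving one qubit (Corollary~\ref{cor:test}).
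\item We have $\Theta_\psi=\Theta_*$ for all graphs and nc-graphs. In fact, restricting to copies of $\psi$ costs a number of extra channel uses that is independent of the block length (Theorem~\ref{thm:cap}).
\end{itemize}
For example, copies of $\sqrt{2/3}\ket{00}+\sqrt{1/3}\ket{11}$ attain the entanglement-assisted zero-error capacity of every channel. We then turn to the remaining states.
\begin{itemize}
\item All maximally entangled states give the same spectrum, so pure states give at most three spectra (Theorem~\ref{thm:spectra}). For nc-graphs they give exactly three (Corollary~\ref{cor:three}).
\item Mixed states give infinitely many distinct spectra of graphs (Theorem~\ref{thm:mixed}).
\end{itemize}
The main new tool is Lemma~\ref{lem:binomial}. It says that any fixed, finitely supported distribution on the integers can be split off from a large binomial distribution as a convolution factor, after moving each unit of mass by at most one step. This holds all the way to the extreme tails, as zero error requires.

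\subsubsection*{Organization of this paper}
Section~\ref{sec:prelim} defines the preorders and the conversion relation. In Section~\ref{sec:conv} we prove the conversion theorem. In Section~\ref{sec:pure} we determine the spectra and capacities of pure states, and in Section~\ref{sec:mixed} we treat mixed states.

\section{Preliminaries}\label{sec:prelim}
All Hilbert spaces are finite-dimensional and all logarithms are to base two. We write $\cL(A)$ for the operators on $A$, $I_n$ for the $n\times n$ identity matrix, and $\|\cdot\|_p$ for the Schatten $p$-norm.

\subsection{Graphs, non-commutative graphs, and asymptotic spectra}
For vertices of a graph we write $g\simeq g'$ if they are equal or adjacent. In the strong product $G\boxtimes H$ we have $(g,h)\simeq(g',h')$ if and only if $g\simeq g'$ and $h\simeq h'$. The fractional clique cover number $\fcc(G)$ is the maximum of $\sum_g t_g$ over nonnegative vertex weights that sum to at most one on every clique.

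An nc-graph is a subspace $S\subseteq\cL(A)$ that contains the identity and is closed under adjoints~\cite{DSW13}. Its Hilbert--Schmidt orthogonal complement is $S^\perp$. Up to isomorphism, graphs form a semiring $\cG$ under $\sqcup$ and $\boxtimes$, and nc-graphs form a semiring $\cS$ under $\oplus$ and $\otimes$. We regard $\cG$ as a subsemiring of $\cS$ via $G\mapsto\linspan\{\ket{g}\!\bra{g'}:g\simeq g'\}$~\cite{LZ21}. The edgeless graph on $n$ vertices becomes the space $\Kb{n}$ of diagonal matrices, which is the element $n$ of the semiring. We write $\cI_n=\C I_n$.

Let $\cT\in\{\cG,\cS\}$ and let $\preceq$ be a preorder on $\cT$. The asymptotic spectrum $\bX(\cT,\preceq)$ is the set of $\preceq$-monotone semiring homomorphisms $\cT\to\R_{\geq0}$. We call $\preceq$ a \emph{Strassen preorder} if it induces the usual order on $\N$, is compatible with addition and multiplication, and for all $a$ and $b\neq0$ there is an $r\in\N$ with $a\preceq rb$.

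\begin{theorem}[{\cite{Str88}, see \cite[Section~2.3]{LZ21}}]\label{thm:strassen}
Let $\preceq$ be a Strassen preorder on $\cT$. Suppose that $1\preceq a$, and that $2\preceq a^k$ for some $k$. Then
\begin{align*}
\lim_{n\to\infty}\bigl(\max\{r\in\N:r\preceq a^n\}\bigr)^{1/n}&=\min_{\phi\in\bX(\cT,\preceq)}\phi(a),\\
\lim_{n\to\infty}\bigl(\min\{r\in\N:a^n\preceq r\}\bigr)^{1/n}&=\max_{\phi\in\bX(\cT,\preceq)}\phi(a).
\end{align*}
\end{theorem}

\subsection{Cohomomorphisms assisted by a fixed state}
Let $S\subseteq\cL(A)$ and $T\subseteq\cL(B)$ be nc-graphs and let $Q\subseteq\cL(A_0)$ be a subspace. A \emph{$Q$-assisted cohomomorphism} from $S$ to $T$ is a finite family of operators $E_i:A\otimes A_0\to B$ such that
\begin{equation}\label{eq:hom}
\sum_iE_i^\dagger E_i=I\quad\text{and}\quad E_i(S^\perp\otimes Q)E_j^\dagger\subseteq T^\perp\text{ for all }i,j.
\end{equation}
We write $S\leq T$ if one exists for $A_0=Q=\C$. We write $S\leq_*T$ if one exists for $Q=\C\sigma$ with some positive definite $\sigma$, and $S\leq_\me T$ if one exists for $Q=\C I_D$ with some $D\geq 1$. The preorders $\leq$ and $\leq_*$ are those of~\cite{Sta16,LZ21}, where it is shown that they restrict to the usual preorders on graphs. The preorder $\leq_\me$ allows maximally entangled states of any dimension.

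Now let $\omega$ be a state on $A_0\otimes B_0$. We always shrink $A_0$ so that $\Tr_{B_0}\omega$ is positive definite. A zero-error protocol has to work for all pairs of vectors in the support of $\omega$, which leads to the following definition.

\begin{definition}
Let $Q_\omega=\linspan\{\Tr_{B_0}\ket{w}\!\bra{w'}:w,w'\in\supp\omega\}$. We write $S\leq_\omega T$ if there is a $Q_\omega^{\otimes N}$-assisted cohomomorphism from $S$ to $T$ for some $N\geq0$.
\end{definition}

For each of these preorders $\leq_\bullet$ we put
\[
\alpha_\bullet(S)=\max\{M:\Kb{M}\leq_\bullet S\},\qquad \Theta_\bullet(S)=\lim_{n\to\infty}\alpha_\bullet(S^{\otimes n})^{1/n}.
\]
The limit exists by Fekete's lemma and Lemma~\ref{lem:basic} below. For a pure state $\psi$ with reduced state $\rho$ we have $Q_\psi=\C\rho$. We call $\psi$ \emph{maximally entangled} if $\rho=I_r/r$ for some $r\geq2$. Thus every pure state is a product state, maximally entangled, or partially entangled.

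\begin{lemma}\label{lem:basic}
The relations $\leq_\omega$ and $\leq_\me$ are preorders compatible with $\oplus$ and $\otimes$. They are implied by $\leq$ and they imply $\leq_*$. Both are Strassen preorders on $\cG$, and $\leq_\me$ is a Strassen preorder on $\cS$.
\end{lemma}
\begin{proof}
We use the constructions given for $\leq_*$ in~\cite[Section~4]{LZ21}. Let $(E_i)$ be $Q$-assisted from $S$ to $T$. If $(F_j)$ is $Q'$-assisted from $T$ to $U$, then $(F_j(E_i\otimes I))$ is $Q\otimes Q'$-assisted from $S$ to $U$. For any $U\subseteq\cL(A')$ we have $(S\otimes U)^\perp=S^\perp\otimes\cL(A')+\cL(A)\otimes U^\perp$, so $(E_i\otimes I)$ is $Q$-assisted from $S\otimes U$ to $T\otimes U$. The operators $E_i\oplus0$ and $0\oplus(I\otimes\bra{f})$, with $f$ in an orthonormal basis of $A_0$, do the same for direct sums.

Taking $N=0$ or $D=1$ shows that $\leq$ implies both relations. They imply $\leq_*$ because $Q_\omega$ contains $\Tr_{B_0}\omega$. Hence they induce the usual order on $\N$, as $\leq$ and $\leq_*$ do. On $\cG$ the last axiom is inherited from $\leq$. On $\cS$ it holds for $\leq_\me$ by teleportation, which gives $S\leq\cI_d\leq_\me\Kb{d^2}$ for $d=\dim A$.
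\end{proof}

For graphs the definition has the expected operational form.

\begin{lemma}\label{lem:graph}
We have $G\leq_\omega H$ if and only if there are an $N$ and, for each $g\in V(G)$, a POVM $(M_g^h)_{h\in V(H)}$ on $A_0^{\otimes N}$, such that Bob's residual operators $\beta_g^h=\Tr_{A_0^{\otimes N}}[(M_g^h\otimes I)\omega^{\otimes N}]$ satisfy $\beta_g^h\beta_{g'}^{h'}=0$ whenever $g\not\simeq g'$ and $h\simeq h'$.
\end{lemma}
\begin{proof}
The support of $\beta_g^h$ is spanned by the vectors $(\bra{u}\otimes I)\ket{w}$ with $u$ in the range of $M_g^h$ and $w\in\supp\omega^{\otimes N}$. Hence $\beta_g^h\beta_{g'}^{h'}=0$ is equivalent to $M_g^hQ_\omega^{\otimes N}M_{g'}^{h'}=0$.

Given operators with $\sum_iE_i^\dagger E_i=I$, put $\bra{u_{i,g,h}}=\bra{h}E_i(\ket{g}\otimes I)$ and $M_g^h=\sum_i\Proj{u_{i,g,h}}$. These are POVMs, and \eqref{eq:hom} says precisely that $M_g^hQ_\omega^{\otimes N}M_{g'}^{h'}=0$ for $g\not\simeq g'$ and $h\simeq h'$. Every family of POVMs arises in this way, namely from the operators $\ket{h}(\bra{g}\otimes\bra{f}(M_g^h)^{1/2})$.
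\end{proof}

\subsection{Exact one-way conversion}
\begin{definition}
Let $\rho$ be positive semidefinite, let $\sigma$ be positive definite, and let $C\in\N$. We write $\rho\to_C\sigma$ if there are finitely many operators $K_{c,k}$, with $c\in[C]$, such that
\[
\sum_{c,k}K_{c,k}^\dagger K_{c,k}=I\quad\text{and}\quad K_{c,k}\,\rho\,K_{c,l}^\dagger\in\C\sigma\text{ for all }c,k,l.
\]
\end{definition}
Suppose that $\rho$ and $\sigma$ are the reduced states of pure states $\psi$ and $\varphi$. Alice applies the measurement with operators $K_c=\sum_kK_{c,k}\otimes\ket{k}$ and sends $c$ to Bob. The joint state is then pure, and her reduced state has the form $\sigma\otimes\tau_c$. After an isometry on Bob's side they share $\varphi$ tensored with a state that they discard. So $\rho\to_C\sigma$ gives an exact conversion of $\psi$ into $\varphi$ with one message that takes $C$ values.

The relation is unaffected by rescaling $\rho$ or $\sigma$, or by conjugating them with unitaries. We identify nonnegative vectors with diagonal matrices.

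\begin{lemma}\label{lem:rules}
The following hold.
\begin{enumerate}[label=\upshape(\roman*)]
\item $\sigma\otimes\tau\to_1\sigma$ and $0\to_1\sigma$.
\item If $\rho\to_C\sigma$ and $\sigma\to_{C'}\tau$, then $\rho\to_{CC'}\tau$.
\item If $\rho\to_C\sigma$ and $\tau$ is positive definite, then $\rho\otimes\tau\to_C\sigma\otimes\tau$.
\item If $\rho_t\to_C\sigma$ for all $t$, then $\bigoplus_t\rho_t\to_C\sigma$.
\item If $\rho=\sum_{t=1}^s\rho_t$ is positive definite and $\rho_t\to_C\sigma$ for all $t$, then $\rho\to_{sC}\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), use the operators $I\otimes\bra{k}$ in the first case and any Kraus operators in the second. For (ii), compose the operators, and for (iii), tensor them with the identity. For (iv), use $K^t_{c,k}\Pi_t$ with message $c$, where $\Pi_t$ projects onto the $t$-th summand; terms with different $t$ vanish. For (v), use $K_{c,k}^t\rho_t^{1/2}\rho^{-1/2}$ with message $(t,c)$.
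\end{proof}

\subsection{The $\ell_\infty$ earth mover's distance}
A \emph{distribution} is a finitely supported probability measure on $\R$. Let $W(\mu,\mu')$ be the least $\delta$ such that $\mu$ and $\mu'$ have a coupling supported on pairs at distance at most $\delta$. This is a metric. An upper bound on $W$ is preserved by convolving both distributions with a third one, and by taking mixtures with equal weights on both sides. On the line the monotone coupling is optimal. Thus $W(\mu,\mu')\leq\delta$ holds if and only if the quantile functions differ by at most $\delta$ almost everywhere, and if and only if the cumulative distribution functions satisfy $F(t-\delta)\leq F'(t)\leq F(t+\delta)$ for all $t$.

For a probability vector $x$ with positive entries, let $\mu_x$ be the distribution of $-\log x_i$ when $i$ is drawn from $x$. Then $\mu_{x\otimes y}=\mu_x*\mu_y$.

\section{Exact conversion of a partially entangled state with bounded communication}\label{sec:conv}
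In this section we fix a density matrix $\rho=\mathrm{diag}(p_1,\dots,p_r)$ with $r\geq2$ and $p_1\geq\dots\geq p_r>0$. We put $\kappa=p_1/p_r$ and $m=\max\{2,\lceil\kappa\rceil\}$. We first obtain maximally entangled targets, and then arbitrary targets when $\kappa>1$.

\subsection{Maximally entangled targets}
The following lemma is an exact counterpart of the transport protocol in~\cite{CH19}.

\begin{lemma}\label{lem:transport}
Let $x,y$ be probability vectors with positive entries and let $a,b$ be positive integers. Cut $[0,1]$ into consecutive intervals $U_i$ of lengths $x_i$, and into consecutive intervals $V_j$ of lengths $y_j$. Suppose that $x_i\leq ay_j$ and $y_j\leq bx_i$ whenever $U_i\cap V_j$ has positive length. Then
\[
x\otimes I_{a+1}\to_{(a+1)(b+1)}y.
\]
In particular, if $W(\mu_x,\mu_y)\leq\log a$, then $x\otimes I_{a+1}\to_{(a+1)^2}y$.
\end{lemma}
\begin{proof}
Let $\pi_{ij}$ be the length of $U_i\cap V_j$, and let $\mathcal{P}=\{(i,j):\pi_{ij}>0\}$. If $U_i$ overlapped $a+2$ of the intervals $V_j$, then it would contain $a$ of them, each of length at least $x_i/a$, with room to spare. This is impossible. So each row of $\pi$ has at most $a+1$ nonzero entries, and similarly each column has at most $b+1$. Choose $u:\mathcal{P}\to\Z_{a+1}$ injective on each row and $v:\mathcal{P}\to\Z_{b+1}$ injective on each column. Let $\zeta$ be a primitive $(b+1)$-th root of unity. For $c\in\Z_{a+1}$ and $c'\in\Z_{b+1}$ define
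\[
K_{(c,c')}=\frac1{\sqrt{b+1}}\sum_{(i,j)\in\mathcal{P}}\sqrt{\frac{\pi_{ij}}{x_i}}\;\zeta^{c'v(i,j)}\ket{j}\!\bra{i,\,u(i,j)+c}.
\]
The bras in this sum are distinct basis vectors, so $K_{(c,c')}(x\otimes I_{a+1})K_{(c,c')}^\dagger=y/(b+1)$. Summing $K_{(c,c')}^\dagger K_{(c,c')}$ over $c'$ removes the cross terms and leaves
\[
\sum_{(i,j)\in\mathcal{P}}\frac{\pi_{ij}}{x_i}\Proj{i,\,u(i,j)+c}.
\]
Summing this over $c$ gives the identity, which proves the first claim. For the second, sort $x$ and $y$ in decreasing order. The quantile function of $\mu_x$ then equals $-\log x_i$ on $U_i$, and similarly for $y$, so the hypothesis holds with $b=a$.
\end{proof}

As in entanglement concentration~\cite{BBPS96}, we decompose $\rho^{\otimes N}$ into type classes, that is, into orbits of $[r]^N$ under permutations of the coordinates. The matrix $\rho^{\otimes N}$ is constant on each class. The constant strings $i^N$ form classes of size one, and all other classes have size at least $N$. The constant strings are unlikely, but we may not ignore them. For each $i\in[r]$ fix some $i'\neq i$, and let $T_i$ be the class of strings with one letter $i'$ and $N-1$ letters $i$. For $N\geq3$ the classes $T_i$ are distinct and have size $N$. The entry of $\rho^{\otimes N}$ at $i^N$ is at most $m$ times its entry on $T_i$.

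\begin{lemma}\label{lem:flat}
For every $D$ there is an $N$ such that $\rho^{\otimes 2N}\to_{18(m+1)^2}I_D$.
\end{lemma}
\begin{proof}
We may assume $D\geq2$, and we use Lemma~\ref{lem:rules} throughout. For $n\geq2$, the matrix $I_n$ is a direct sum of copies of $I_2$ and $I_3$, and $2I_3=(1,1,0)+(1,0,1)+(0,1,1)$. Hence $I_n\to_3I_2$. For $n\geq D$ let $\tilde n=D\lfloor n/D\rfloor$, so that $n/2\leq\tilde n\leq n$. Lemma~\ref{lem:transport} with $a=1$ and $b=2$ gives $I_n\otimes I_2\to_6I_{\tilde n}\to_1I_D$. Therefore
\begin{equation}\label{eq:18}
I_n\otimes I_{n'}\to_{18}I_D\quad\text{for all }n,n'\geq D.
\end{equation}

Call a nonnegative vector \emph{thick} if its support can be partitioned into sets of size at least $D$ on each of which it is constant. Let $N=(m+1)D$, and split each $T_i$ into blocks $B_{i,0},\dots,B_{i,m}$ of size $D$. For $t\in[m]$, let $\rho_t$ have the value $p_i^N/m$ on $\{i^N\}\cup B_{i,t}$ for each $i$, and vanish elsewhere. These vectors are thick. The remainder $\rho_0=\rho^{\otimes N}-\sum_{t=1}^m\rho_t$ is nonnegative and vanishes on the constant strings. It is constant on each block $B_{i,t}$ and on each remaining type class, so it is thick as well.

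By \eqref{eq:18} and Lemma~\ref{lem:rules}(iv), we have $\rho_s\otimes\rho_t\to_{18}I_D$ for all $s,t$. These $(m+1)^2$ vectors sum to $\rho^{\otimes2N}$, and we conclude with Lemma~\ref{lem:rules}(v).
\end{proof}

\subsection{Convolution factors of large convolution powers}
\begin{lemma}\label{lem:binomial}
Let $0<q<1$ and let $b_n$ be the binomial distribution with parameters $n$ and $q$. For every distribution $\mu$ on $\Z$ and all sufficiently large $n$, there is a distribution $\nu$ with $W(b_n,\mu*\nu)\leq1$.
\end{lemma}
\begin{proof}
After a translation, which can be absorbed into $\nu$, we may assume that $\mu$ is supported on $\{0,\dots,L\}$ with $\mu(0),\mu(L)>0$. Then the polynomial
\[
P(t)=\sum_{i=0}^L\mu(i)\Bigl(\frac tq\Bigr)^i\Bigl(\frac{1-t}{1-q}\Bigr)^{L-i}
\]
is positive on the closed interval $[0,1]$, so $1/P$ is bounded and Lipschitz there. Define
\[
\tilde\nu(j)=\frac{b_{n-L}(j)}{P(j/n)}\quad\text{for }0\leq j\leq n-L,
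\]
and $\tilde\nu(j)=0$ otherwise. Below, implied constants depend only on $\mu$ and $q$.

Let $0\leq k\leq n$ and $t=k/n$, and write $(k)_i$ for the falling factorial. For $0\leq i\leq L$ we have
\[
\frac{b_{n-L}(k-i)}{b_n(k)}=\frac{(k)_i\,(n-k)_{L-i}}{(n)_L\;q^i(1-q)^{L-i}}=\Bigl(\frac tq\Bigr)^i\Bigl(\frac{1-t}{1-q}\Bigr)^{L-i}+O(1/n).
\]
The first equality also holds if $k-i\notin\{0,\dots,n-L\}$, since then both sides vanish. In the other cases $1/P((k-i)/n)=1/P(t)+O(1/n)$. Multiplying by $\mu(i)$ and summing over $i$, we obtain
\[
(\mu*\tilde\nu)(k)=b_n(k)\,(1+O(1/n))\quad\text{uniformly for }0\leq k\leq n.
\]
Both sides vanish for other $k$. In particular $\tilde\nu$ has total mass $1+O(1/n)$. Its normalization $\nu$ therefore satisfies $|(\mu*\nu)(k)-b_n(k)|\leq\epsilon\, b_n(k)$ for all $k$, with $\epsilon=O(1/n)$. Let $F$ and $F'$ be the cumulative distribution functions of $b_n$ and $\mu*\nu$. Summing from either end gives
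\begin{equation}\label{eq:cdf}
|F'(k)-F(k)|\leq\epsilon\min\{F(k),1-F(k)\}.
\end{equation}

Let $k^*$ be a mode of $b_n$. By Chebyshev's inequality $b_n(k^*)=\Omega(n^{-1/2})$, so $\epsilon\leq b_n(k^*)$ for large $n$. If $0\leq k<k^*$, then $b_n(k)\leq b_n(k+1)$, and log-concavity of $b_n$ gives
\[
\frac{F(k)}{b_n(k)}=\sum_{l\geq0}\frac{b_n(k-l)}{b_n(k)}\leq\sum_{l\geq0}\frac{b_n(k^*-l)}{b_n(k^*)}\leq\frac1{b_n(k^*)}.
\]
If $k^*\leq k<n$, then in the same way $b_n(k+1)\leq b_n(k)$ and $(1-F(k))/b_n(k+1)\leq1/b_n(k^*)$. In both cases \eqref{eq:cdf} yields $|F'(k)-F(k)|\leq\min\{b_n(k),b_n(k+1)\}$. For all other $k$ we have $F'(k)=F(k)$. Hence $F(k-1)\leq F'(k)\leq F(k+1)$ for every $k\in\Z$.
\end{proof}

\begin{lemma}\label{lem:factor}
Suppose that $\kappa>1$. For every distribution $\mu$ there are an $N$ and a distribution $\nu$ such that $W(\mu_\rho^{*N},\mu*\nu)\leq2\log\kappa$.
\end{lemma}
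\begin{proof}
Call a distribution \emph{good} if it is within distance $2\log\kappa$ of $\mu*\nu$ for some $\nu$. Mixtures of good distributions are good, and so is the convolution of a good distribution with any distribution.

Let $\beta$ have exactly two atoms, at distance $\Delta\leq\log\kappa$. Then $\beta^{*n}$ is a binomial distribution scaled by $\Delta$ and translated. Round $\mu$ to the lattice $\Delta\Z$, which moves it by at most $\Delta$, and apply Lemma~\ref{lem:binomial}. This shows that $\beta^{*n}$ is good for all sufficiently large $n$.

Since $\kappa>1$, the distribution $\mu_\rho$ has atoms $a_0,\dots,a_s$ with $s\geq1$, at mutual distances at most $\log\kappa$. If $w$ is the mass of $a_0$, then $\mu_\rho$ is a mixture of the distributions $\beta_e=w\delta_{a_0}+(1-w)\delta_{a_e}$ for $e\in[s]$. Hence $\mu_\rho^{*N}$ is a mixture of the distributions $\beta_1^{*n_1}*\dots*\beta_s^{*n_s}$ with $\sum_en_e=N$. In each of them some $n_e$ is at least $N/s$. So for large $N$ all of them are good.
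\end{proof}

\subsection{Arbitrary targets}
\begin{theorem}\label{thm:conv}
Suppose that $\kappa>1$, and let $C=256\lceil\kappa\rceil^6$. For every positive definite $\sigma$ there is an $N$ such that $\rho^{\otimes N}\to_C\sigma$.
\end{theorem}
\begin{proof}
We may assume that $\sigma$ is a probability vector. Let $N_1$ and $\nu$ be given by Lemma~\ref{lem:factor} for $\mu=\mu_\sigma$. The distribution $\nu$ need not come from a probability vector, but a translate of it nearly does. Choose $D$ such that $D2^t\nu(t)\geq1$ for every atom $t$ of $\nu$, and put $n_t=\lceil D2^t\nu(t)\rceil$. Let $\tau$ be the probability vector that has, for each atom $t$, exactly $n_t$ entries equal to $\nu(t)/n_t$. These entries lie between $2^{-t}/(2D)$ and $2^{-t}/D$, so $W(\mu_\tau,\nu*\delta_{\log D})\leq1$.

Let $x=\rho^{\otimes N_1}\otimes I_D/D$ and $y=\sigma\otimes\tau$. Then $\mu_x=\mu_\rho^{*N_1}*\delta_{\log D}$ and $\mu_y=\mu_\sigma*\mu_\tau$. Comparing both with $\mu_\sigma*\nu*\delta_{\log D}$ gives
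\[
W(\mu_x,\mu_y)\leq2\log\kappa+1\leq\log a,\quad\text{where }a=2m^2.
\]
By Lemmas~\ref{lem:flat} and~\ref{lem:transport}, for a suitable $N_2$ we have
\[
\rho^{\otimes N_1}\otimes\rho^{\otimes N_2}\;\to_{18(m+1)^2}\;\rho^{\otimes N_1}\otimes I_D\otimes I_{a+1}\;\to_{(a+1)^2}\;\sigma\otimes\tau\;\to_1\;\sigma.
\]
Since $m=\lceil\kappa\rceil\geq2$, the number of messages is $18(m+1)^2(2m^2+1)^2\leq256m^6$.
\end{proof}

\begin{remark}
The constant has to depend on $\rho$. Suppose that $\rho^{\otimes N}\to_CI_2$, and put $\eta_c=(\rho^{\otimes N})^{1/2}K_c^\dagger K_c(\rho^{\otimes N})^{1/2}$. These operators sum to $\rho^{\otimes N}$. The nonzero eigenvalues of $\eta_c$ are those of $K_c\rho^{\otimes N}K_c^\dagger=I_2\otimes\tau_c$, so they come in pairs. Thus $\|\eta_c\|_\infty$ is at most the second eigenvalue $p_1^{N-1}p_2$ of $\rho^{\otimes N}$, and $C\geq p_1/p_2$ follows. For two-qubit states, the optimal value of $\log C$ therefore lies between $\log\kappa$ and $6\log\lceil\kappa\rceil+8$.
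\end{remark}

\section{Asymptotic spectra and Shannon capacities assisted by a pure state}\label{sec:pure}
In this section we apply the conversion theorem to the spectra and to the capacities. We then show that for nc-graphs the resulting classification cannot be simplified.

\subsection{Classification of the asymptotic spectra}
\begin{lemma}\label{lem:const}
Let $\psi$ be an entangled pure state, define $m$ as in Section~\ref{sec:conv}, and let $C=256m^6$. Let $S,T$ be nc-graphs.
\begin{enumerate}[label=\upshape(\roman*)]
\item If $\psi$ is partially entangled and $S\leq_*T$, then $S\leq_\psi T\otimes\Kb{C}$.
\item If $\psi$ is maximally entangled and $S\leq_\me T$, then $S\leq_\psi T\otimes\Kb{C}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $(E_i)$ be a $\C\sigma$-assisted cohomomorphism from $S$ to $T$, with $\sigma=I_D$ in case (ii). By Theorem~\ref{thm:conv} or Lemma~\ref{lem:flat}, there are operators $K_{c,k}$ witnessing $\rho^{\otimes N}\to_C\sigma$. Put
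\[
F_{i,c,k}=E_i(I\otimes K_{c,k})\otimes\ket{c}.
\]
Then $\sum F_{i,c,k}^\dagger F_{i,c,k}=I$. For $X\in S^\perp$ consider $F_{i,c,k}(X\otimes\rho^{\otimes N})F_{j,c',l}^\dagger$. If $c\neq c'$, then its last tensor factor $\ket{c}\!\bra{c'}$ is orthogonal to $\Kb{C}$. If $c=c'$, then it is a multiple of $E_i(X\otimes\sigma)E_j^\dagger\otimes\Proj{c}$, whose first factor is orthogonal to $T$.
\end{proof}

\begin{theorem}\label{thm:spectra}
Let $\psi$ be a pure state and let $\cT\in\{\cG,\cS\}$. Then
\[
\bX(\cT,\leq_\psi)=\begin{cases}
\bX(\cT,\leq)&\text{if $\psi$ is a product state,}\\
\bX(\cT,\leq_\me)&\text{if $\psi$ is maximally entangled,}\\
\bX(\cT,\leq_*)&\text{if $\psi$ is partially entangled.}
\end{cases}
\]
\end{theorem}
\begin{proof}
In the first case $Q_\psi=\C$, so the preorders coincide. In the third case $\leq_\psi$ implies $\leq_*$, so $\bX(\cT,\leq_*)\subseteq\bX(\cT,\leq_\psi)$. Conversely, let $\phi\in\bX(\cT,\leq_\psi)$ and $S\leq_*T$. Then $S^{\otimes n}\leq_*T^{\otimes n}$, and Lemma~\ref{lem:const} gives $\phi(S)^n\leq C\phi(T)^n$ for every $n$. Hence $\phi(S)\leq\phi(T)$. The second case is the same with $\leq_\me$ in place of $\leq_*$.
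\end{proof}

For a positive definite $\sigma$ and an nc-graph $S$, let $S^\sigma$ be the nc-graph defined by $(S^\sigma)^\perp=S^\perp\otimes\sigma$. This operation gives a test for membership in the entanglement-assisted spectrum that does not quantify over states.

\begin{corollary}\label{cor:test}
Let $\rho=\mathrm{diag}(2/3,1/3)$ and $\phi\in\bX(\cS,\leq)$. Then $\phi\in\bX(\cS,\leq_*)$ if and only if $\phi(S^\rho)=\phi(S)$ for all nc-graphs $S$.
\end{corollary}
\begin{proof}
The partial trace gives $S^\rho\leq S$, and the identity operator gives $S\leq_*S^\rho$. So the condition is necessary. Suppose that it holds, and let $\psi$ purify $\rho$. By definition, $S\leq_\psi T$ means that $S^{\rho^{\otimes N}}\leq T$ for some $N$. Applying the condition $N$ times gives $\phi(S)=\phi(S^{\rho^{\otimes N}})\leq\phi(T)$. Now use Theorem~\ref{thm:spectra}.
\end{proof}

\subsection{Shannon capacities}
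To compare capacities, we send the message of the conversion protocol through the channel itself. For a graph that is not complete this needs no entanglement. A quantum channel may have no unassisted zero-error capacity, so the first bit has to be sent with the given state.

\begin{lemma}\label{lem:firstbit}
Let $\psi$ be an entangled pure state and let $S\subsetneq\cL(A)$ be an nc-graph. Then $\Kb{2}\leq_\psi S^{\otimes n}$ for some $n$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:firstbit}.
\end{proof}

\begin{theorem}\label{thm:cap}
Let $\psi$ be a partially entangled pure state. For every nonzero nc-graph $S$ there is an $n_0$ such that
\[
\alpha_\psi(S^{\otimes n})\leq\alpha_*(S^{\otimes n})\leq\alpha_\psi(S^{\otimes(n+n_0)})\quad\text{for all }n.
\]
In particular, $\Theta_\psi(S)=\Theta_*(S)$. For all graphs one may take $n_0=8+\lceil6\log m\rceil$. If $\psi$ is maximally entangled, then the same holds with $\alpha_\me$ and $\Theta_\me$ in place of $\alpha_*$ and $\Theta_*$.
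\end{theorem}
\begin{proof}
The first inequality is clear. If $S=\cL(A)$, then $S^{\otimes n}\leq\Kb{1}$ and all terms equal one. Otherwise Lemma~\ref{lem:firstbit} gives an $n_0$ with $\Kb{C}\leq_\psi S^{\otimes n_0}$, where $C=256m^6$. For a graph we have $\Kb{2}\leq S$, so $n_0=\lceil\log C\rceil$ suffices. If $\Kb{M}\leq_*S^{\otimes n}$, then Lemma~\ref{lem:const} gives
\[
\Kb{M}\leq_\psi S^{\otimes n}\otimes\Kb{C}\leq_\psi S^{\otimes(n+n_0)}.
\]
The maximally entangled case is identical.
\end{proof}

\subsection{The three spectra of non-commutative graphs are distinct}
Stahlke's one-shot separation~\cite{Sta16} uses an nc-graph of the form $S^\sigma$. We use the same form with a matrix $\sigma$ whose eigenvalues live on many scales, each of which dominates a different Schatten norm. The maps $\Gamma_j$ below are of the kind that appears in the dual program for the quantum Lov\'asz theta function~\cite{DSW13} and in the index of~\cite{AGS22}.

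\begin{lemma}\label{lem:gap}
For every integer $k\geq2$ and every $\epsilon>0$ there is an nc-graph $S$ with $\alpha_*(S)\geq k$ and $\Theta_\me(S)\leq1+\epsilon$.
\end{lemma}
\begin{proof}
Let $0<\delta\leq1$ and $\lambda=4k/\delta$, let $L$ be a positive integer, and let $t\geq\lambda L$ be an integer. Let $\Pi_1,\dots,\Pi_L$ be projectors that sum to the identity on a space $A'$, where $\Pi_i$ has rank $d_i=t^{4Li}$. Put $s_i=t^{-i^2}$ and $\sigma=\sum_is_i\Pi_i$. Let $S=(\Kb{k})^\sigma$, an nc-graph on $A=\C^k\otimes A'$. Then $\Kb{k}\leq_*S$. We will show that
\begin{equation}\label{eq:gap}
\Theta_\me(S)\leq(1+\delta)^2\lambda^{2/L},
\end{equation}
which proves the lemma on taking first $\delta$ small and then $L$ large.

Let $Z$ be the diagonal matrix of the $k$-th roots of unity. For $j\in[L]$ and $Y\in\cL(A)$ define
\[
\Lambda_j(Y)=\frac{\Tr_{A'}[(I\otimes\Pi_j)Y]}{s_jd_j},\qquad
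\Gamma_j(Y)=Y+\sum_{u=1}^{k-1}Z^u\Lambda_j(Y)Z^{-u}\otimes\sigma.
\]
The map $\Gamma_j-\id$ is completely positive. If $X$ has zero diagonal, then $\Gamma_j(X\otimes\sigma)=\sum_{u=0}^{k-1}Z^uXZ^{-u}\otimes\sigma=0$. So $\Gamma_j$ vanishes on $S^\perp$. It follows that $\Gamma_j^{\otimes n}-\id$ is completely positive and that $\Gamma_j^{\otimes n}$ vanishes on $(S^{\otimes n})^\perp$.

Fix $j$ and let $p=2L/j\geq2$. Put $g_j=\lambda\Pi_j+(1+\delta)(I-\Pi_j)$ and $h_j=I_k\otimes g_j$, and let $\tilde\Gamma_j=h_j^{-1/2}\Gamma_j(\cdot)h_j^{-1/2}$. We have $\|s_i\Pi_i\|_p=t^{j^2-(i-j)^2}$, and hence
\[
\|g_j^{-1}\sigma\|_p\leq t^{j^2}\Bigl(\frac1\lambda+\frac Lt\Bigr)\leq\frac{2t^{j^2}}\lambda.
\]
Let $Y$ act on $A$ and an arbitrary auxiliary space. Schatten duality and H\"older's inequality give
\[
\|(\Lambda_j\otimes\id)(Y)\|_p\leq\frac{d_j^{1-1/p}}{s_jd_j}\|Y\|_p=t^{-j^2}\|Y\|_p.
\]
Combining the two estimates, we get
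\begin{equation}\label{eq:contr}
\|(\tilde\Gamma_j\otimes\id)(Y)\|_p\leq\Bigl(\frac1{1+\delta}+\frac{2(k-1)}\lambda\Bigr)\|Y\|_p\leq\|Y\|_p.
\end{equation}
Applying \eqref{eq:contr} to one tensor factor at a time shows that $\tilde\Gamma_j^{\otimes n}\otimes\id$ is also a contraction in the $p$-norm.

Now let $(E_i)$ be a $\C I_D$-assisted cohomomorphism from $\Kb{M}$ to $S^{\otimes n}$. The operators $V_a=\sum_iE_i(\ket{a}\otimes I_D)\otimes\ket{i}$, for $a\in[M]$, are isometries from $\C^D$ to $A^{\otimes n}\otimes F$, where $F$ is spanned by the vectors $\ket{i}$. For $a\neq b$ they satisfy $V_aV_b^\dagger\in(S^{\otimes n})^\perp\otimes\cL(F)$. Let $V$ be the block column with entries $V_a$. Then
\[
VV^\dagger\leq(\Gamma_j^{\otimes n}\otimes\id)(VV^\dagger)=\bigoplus_a(\Gamma_j^{\otimes n}\otimes\id)(V_aV_a^\dagger).
\]
Let $H_j=h_j^{\otimes n}\otimes I_F$. We conjugate each block by $H_j^{-1/2}$ and take $p$-norms. Using $\|BB^\dagger\|_p=\|B^\dagger B\|_p$ on the left and contractivity on the right, we obtain
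\[
\Bigl\|\sum_aV_a^\dagger H_j^{-1}V_a\Bigr\|_p\leq(MD)^{1/p}.
\]
The matrix on the left has size $D$, so its trace is at most $DM^{1/p}$. Thus the state $\eta=\frac1{MD}\sum_aV_aV_a^\dagger$ satisfies $\Tr(\eta H_j^{-1})\leq M^{1/p-1}\leq M^{-1/2}$. By Jensen's inequality,
\[
\tfrac12\log M\leq\Tr(\eta\log H_j).
\]
The state $\eta$ does not depend on $j$. Since the projectors $\Pi_j$ are mutually orthogonal, the average of $\log H_j$ over $j\in[L]$ is at most $n(\log(1+\delta)+L^{-1}\log\lambda)$ times the identity. Averaging the last inequality over $j$ proves \eqref{eq:gap}.
\end{proof}

\begin{corollary}\label{cor:three}
We have $\bX(\cS,\leq_*)\subsetneq\bX(\cS,\leq_\me)\subsetneq\bX(\cS,\leq)$. A pure state $\psi$ satisfies $\Theta_\psi(S)=\Theta_*(S)$ for all nc-graphs $S$ if and only if it is partially entangled.
\end{corollary}
\begin{proof}
Let $S$ be given by Lemma~\ref{lem:gap} with $k=2$ and $\epsilon=1/2$. Both $\leq_*$ and $\leq_\me$ are Strassen preorders on $\cS$, by~\cite{LZ21} and Lemma~\ref{lem:basic}. Lemma~\ref{lem:firstbit}, applied to an EPR pair, verifies the hypothesis of Theorem~\ref{thm:strassen} for $S$. So the two spectra have different minima at $S$, and the first inclusion is strict. Vrana~\cite[Propositions~2.2 and~3.7]{Vra22} showed that some $\phi\in\bX(\cS,\leq)$ has $\phi(\cI_2)=2$. Dense coding gives $\Kb{4}\leq_\me\cI_2$, so the second inclusion is strict. The last claim follows from Theorem~\ref{thm:cap} and $\Theta(S)\leq\Theta_\me(S)<\Theta_*(S)$.
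\end{proof}

\section{Asymptotic spectra of graphs assisted by a mixed state}\label{sec:mixed}
In this section we show that no finite list of spectra covers the mixed states, even for graphs. We construct states that are useless for coloring small graphs and useful for some larger graph.

Call a state $\omega$ on $A_0\otimes B_0$ \emph{$k$-extendible} if there is a state on $A_0\otimes B_1\otimes\dots\otimes B_k$ whose marginal on each $A_0\otimes B_j$ is $\omega$. Piovesan, Scarpa and Schaffner~\cite{PSS15} used monogamy of entanglement to limit one-shot zero-error communication with many receivers. We need a bound for all block lengths with $k$ fixed, and we obtain it by combining monogamy with the idea behind K\"orner's graph entropy~\cite{Kor73}.

\begin{lemma}\label{lem:ext}
Let $\omega$ be $k$-extendible and let $G$ be a nonempty graph with at most $k$ vertices. If $G^{\boxtimes n}\leq_\omega\Kb{M}$, then $M\geq\fcc(G)^n$.
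\end{lemma}
\begin{proof}
Assume $V(G)\subseteq[k]$. Normalizing optimal vertex weights gives a probability distribution $P$ on $V(G)$ with $P(K)\leq1/\fcc(G)$ for every clique $K$. Take POVMs and residual operators $\beta_x^c$ as in Lemma~\ref{lem:graph}, where $x\in V(G)^n$ and $c\in[M]$. The state $\omega^{\otimes N}$ is $k$-extendible. Let Alice share an extension of it with $k$ receivers, whose joint system we call $B$. She draws $X=(X_1,\dots,X_n)$ from $P^n$, applies the POVM for $X$, and obtains an outcome $C\in[M]$.

Fix a coordinate $i$. Let $R_v^c$ project onto the span of the supports of all $\beta_x^c$ with $x_i=v$. If $v\not\simeq v'$, then $R_v^cR_{v'}^c=0$. For each vertex $v$, let receiver $v$ measure $\{R_v^C,I-R_v^C\}$, and let $U$ be the set of vertices whose receiver obtains the first outcome. With probability one, $U$ contains $X_i$ and contains no vertex $v\not\simeq X_i$. Hence
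\[
K=\{v\in U:v\simeq v'\text{ for all }v'\in U\}
\]
is a clique that contains $X_i$. By data processing,
\[
I(X_i;CB)\geq I(X_i;K)=\mathbb{E}_K\,D(P_{X_i|K}\,\|\,P)\geq\mathbb{E}_K\log\frac1{P(K)}\geq\log\fcc(G).
\]
The $X_i$ are independent, so strong subadditivity gives $\sum_iI(X_i;CB)\leq I(X;CB)$. Finally, $I(X;B)=0$ because Alice's choice of measurement does not affect the state of $B$. Since $C$ is classical, $I(X;CB)=I(X;C|B)\leq\log M$.
\end{proof}

Let $\Phi$ be the maximally entangled state on $\C^d\otimes\C^d$. Give Alice $d$-dimensional registers $A_1,\dots,A_k$, and give Bob a $d$-dimensional register $B$ and a flag $J$. Define
\[
\omega_{k,d}=\frac1k\sum_{j=1}^k\Phi_{A_jB}\otimes\bigotimes_{l\neq j}\frac{I_{A_l}}d\otimes\Proj{j}_J.
\]
This state is $k$-extendible: purify every $A_j$, and hand the purifying registers, with their indices, to $k$ receivers in a uniformly random order. Let $G_d$ be the graph on $\{-1,1\}^d$ in which two distinct vectors are adjacent unless they are orthogonal.

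\begin{lemma}\label{lem:had}
We have $G_d\leq_{\omega_{k,d}}\Kb{d^k}$. For every $k$ there is a $d\geq4$, divisible by four, with $d^k<\fcc(G_d)$.
\end{lemma}
\begin{proof}
Alice runs the coloring protocol for Hadamard graphs~\cite{BCT99,AHKS06} on all of her registers. Let $\zeta$ be a primitive $d$-th root of unity. On input $x$ she measures each $A_j$ in the basis $u_{x,c}=d^{-1/2}\sum_lx_l\zeta^{cl}\ket{l}$, for $c\in\Z_d$, and sends the outcomes $(c_1,\dots,c_k)$. Bob's residual operator is proportional to $\sum_j\Proj{\overline{u_{x,c_j}}}\otimes\Proj{j}$. If $x\perp y$, then $u_{x,c}\perp u_{y,c}$ for all $c$, so Lemma~\ref{lem:graph} applies.

Frankl and R\"odl~\cite{FR87} proved that there is a $\delta>0$ such that, for all large $d$ divisible by four, a subset of $\{-1,1\}^d$ without orthogonal pairs has at most $(2-\delta)^d$ elements. These subsets are the cliques of $G_d$. Hence $\fcc(G_d)\geq(2/(2-\delta))^d$, which eventually exceeds $d^k$.
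\end{proof}

\begin{theorem}\label{thm:mixed}
There are states $\omega_1,\omega_2,\dots$ such that the spectra $\bX(\cG,\leq_{\omega_i})$ are pairwise distinct.
\end{theorem}
\begin{proof}
Let $k_1=2$. Given $k_i$, choose $d_i$ by Lemma~\ref{lem:had}, and put $\omega_i=\omega_{k_i,d_i}$ and $k_{i+1}=\max\{k_i,2^{d_i}\}$. Let $i<j$. The graph $G_{d_i}$ is not complete and has at most $k_j$ vertices. By Theorem~\ref{thm:strassen} and Lemmas~\ref{lem:basic}, \ref{lem:ext} and~\ref{lem:had},
\[
\max_{\phi\in\bX(\cG,\leq_{\omega_j})}\phi(G_{d_i})\geq\fcc(G_{d_i})>d_i^{k_i}\geq\max_{\phi\in\bX(\cG,\leq_{\omega_i})}\phi(G_{d_i}).\qedhere
\]
\end{proof}

Table~\ref{tab} collects the results for pure states. The quantum preorder $\leq_q$ of~\cite{MR16,LZ21} uses maximally entangled states and allows only projective measurements, so for graphs
\[
\bX(\cG,\leq_*)\subseteq\bX(\cG,\leq_\me)\subseteq\bX(\cG,\leq_q)\subsetneq\bX(\cG,\leq).
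\]
The last inclusion is strict by~\cite{LZ21}. We do not decide whether the first two are strict, nor which mixed states yield the entanglement-assisted spectrum.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
Pure state $\psi$ & $\bX(\cG,\leq_\psi)$ & $\bX(\cS,\leq_\psi)$ & $\Theta_\psi$\\
\midrule
product & $\bX(\cG,\leq)$ & $\bX(\cS,\leq)$ & $\Theta$\\
maximally entangled & $\bX(\cG,\leq_\me)$ & $\bX(\cS,\leq_\me)$ & $\Theta_\me$\\
partially entangled & $\bX(\cG,\leq_*)$ & $\bX(\cS,\leq_*)$ & $\Theta_*$\\
\bottomrule
\end{tabular}
\caption{Spectra and capacities obtained from copies of one pure state. The three spectra of nc-graphs are distinct.}
\label{tab}
\end{table}

\appendix
\section{Proof of Lemma~\ref{lem:firstbit}}\label{app:firstbit}
\begin{proof}[Proof of Lemma~\ref{lem:firstbit}]
Let $\rho$ be the reduced state of $\psi$, and let $m$ and $T_i$ be as in Section~\ref{sec:conv}. Put $d=\dim A$ and $n=md$. Call a finite multiset of positive numbers \emph{realizable} if it consists of the nonzero singular values of an element of $(S^{\otimes n})^\perp\otimes\cL(F)$, for some space $F$. Realizable multisets are closed under rescaling and, by taking direct sums in $F$, under disjoint unions.

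It suffices to show that the eigenvalues of some $\rho^{\otimes N}$ form a realizable multiset. Indeed, the singular value decomposition then gives isometries $V_0,V_1$ with $V_0\rho^{\otimes N}V_1^\dagger\in(S^{\otimes n})^\perp\otimes\cL(F)$. This space is closed under adjoints. So the operators $E_{a,f}=(I\otimes\bra{f})V_a(\bra{a}\otimes I)$, with $a\in\{0,1\}$ and $f$ in an orthonormal basis of $F$, witness $\Kb{2}\leq_\psi S^{\otimes n}$.

Choose a nonzero Hermitian $X\in S^\perp$ and an orthonormal eigenbasis $\ket{1},\dots,\ket{d}$ of $X$. In this basis, the diagonals of all elements of $S$ lie in a common hyperplane. Define
\[
Z=\sum_{\pi}\mathrm{sgn}(\pi)\,\Proj{\pi(1)}\otimes\dots\otimes\Proj{\pi(d)},
\]
where $\pi$ runs over the permutations of $[d]$. For $Y_1,\dots,Y_d\in S$ we have
\[
\Tr\bigl[Z(Y_1\otimes\dots\otimes Y_d)\bigr]=\det\bigl(\bra{i}Y_j\ket{i}\bigr)_{i,j}=0.
\]
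So $Z\in(S^{\otimes d})^\perp$. It is a diagonal matrix with $\ell=d!$ nonzero entries, all equal to $\pm1$.

Let $P=\Proj{1}\otimes\dots\otimes\Proj{d}$, and for $t\in[m]$ let
\[
Z_t=P^{\otimes(t-1)}\otimes Z\otimes P^{\otimes(m-t)}\in(S^{\otimes n})^\perp.
\]
The supports of these diagonal matrices share one position, where they all equal $1$, and are otherwise disjoint. Let $s\leq m$ and let $\zeta_1,\dots,\zeta_s$ have modulus one. Then $\sum_{t\leq s}\zeta_tZ_t$ has one diagonal entry of modulus $|\sum_t\zeta_t|$ and $s(\ell-1)$ further entries of modulus one, and its other entries vanish. For $s\geq2$, the number $|\sum_t\zeta_t|$ can take any value in $[0,s]$. Taking $s=1$, $s=2$ and $s=m$, we see that the following are realizable:
\begin{itemize}
\item $\ell$ equal numbers;
\item $2\ell-1$ equal numbers;
\item one number $x$ together with $m(\ell-1)$ copies of a number $y\geq x/m$.
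\end{itemize}
As $\ell$ and $2\ell-1$ are coprime, there is an $N_0$ such that every multiset of at least $N_0$ equal numbers is realizable.

Let $N\geq\max\{3,N_0+m(\ell-1)\}$. Group each constant string $i^N$ with $m(\ell-1)$ strings of $T_i$. The corresponding eigenvalues of $\rho^{\otimes N}$ form a multiset of the third kind. The rest of each $T_i$, and each remaining type class, contributes at least $N_0$ equal numbers. Hence the eigenvalues of $\rho^{\otimes N}$ form a realizable multiset.
\end{proof}

\begin{thebibliography}{CLMW10}
\small
\bibitem[AGS22]{AGS22} R.~Araiza, C.~Griffin and T.~Sinclair. An index for inclusions of operator systems. arXiv:2203.05710, 2022.
\bibitem[AHKS06]{AHKS06} D.~Avis, J.~Hasegawa, Y.~Kikuchi and Y.~Sasaki. A quantum protocol to win the graph colouring game on all Hadamard graphs. \emph{IEICE Trans. Fundamentals} E89-A, 2006.
\bibitem[BBPS96]{BBPS96} C.~H. Bennett, H.~J. Bernstein, S.~Popescu and B.~Schumacher. Concentrating partial entanglement by local operations. \emph{Phys. Rev. A} 53, 1996.
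\bibitem[BCT99]{BCT99} G.~Brassard, R.~Cleve and A.~Tapp. Cost of exactly simulating quantum entanglement with classical communication. \emph{Phys. Rev. Lett.} 83, 1999.
\bibitem[CH19]{CH19} M.~Coudron and A.~W. Harrow. Universality of EPR pairs in entanglement-assisted communication complexity, and the communication cost of state conversion. arXiv:1902.07699, 2019.
\bibitem[CLMW10]{CLMW10} T.~S. Cubitt, D.~Leung, W.~Matthews and A.~Winter. Improving zero-error classical communication with entanglement. \emph{Phys. Rev. Lett.} 104, 2010.
\bibitem[CLP17]{CLP17} R.~Cleve, L.~Liu and V.~I. Paulsen. Perfect embezzlement of entanglement. \emph{J. Math. Phys.} 58, 2017.
\bibitem[CMR+14]{CMR14} T.~Cubitt, L.~Man\v{c}inska, D.~E. Roberson, S.~Severini, D.~Stahlke and A.~Winter. Bounds on entanglement-assisted source-channel coding via the Lov\'asz $\vartheta$ number and its variants. \emph{IEEE Trans. Inf. Theory} 60, 2014.
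\bibitem[DH03]{DH03} W.~van Dam and P.~Hayden. Universal entanglement transformations without communication. \emph{Phys. Rev. A} 67, 2003.
\bibitem[DSW13]{DSW13} R.~Duan, S.~Severini and A.~Winter. Zero-error communication via quantum channels, noncommutative graphs, and a quantum Lov\'asz number. \emph{IEEE Trans. Inf. Theory} 59, 2013.
\bibitem[FR87]{FR87} P.~Frankl and V.~R\"odl. Forbidden intersections. \emph{Trans. Amer. Math. Soc.} 300, 1987.
\bibitem[Har09]{Har09} A.~W. Harrow. Entanglement spread and clean resource inequalities. arXiv:0909.1557, 2009.
\bibitem[HL04]{HL04} A.~W. Harrow and H.-K. Lo. A tight lower bound on the classical communication cost of entanglement dilution. \emph{IEEE Trans. Inf. Theory} 50, 2004.
\bibitem[HW03]{HW03} P.~Hayden and A.~Winter. Communication cost of entanglement transformations. \emph{Phys. Rev. A} 67, 2003.
\bibitem[K\"or73]{Kor73} J.~K\"orner. Coding of an information source having ambiguous alphabet and the entropy of graphs. In \emph{Trans. 6th Prague Conference on Information Theory}, 1973.
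\bibitem[Li26]{Li26} Y.~Li. Entanglement-assisted Shannon capacity can be smaller than the Lov\'asz theta function. arXiv:2612.15316, 2026.
\bibitem[LSWW24]{LSWW24} L.~van Luijk, A.~Stottmeister, R.~F. Werner and H.~Wilming. Embezzlement of entanglement, quantum fields, and the classification of von Neumann algebras. arXiv:2401.07299, 2024.
\bibitem[LZ21]{LZ21} Y.~Li and J.~Zuiddam. Quantum asymptotic spectra of graphs and non-commutative graphs, and quantum Shannon capacities. \emph{IEEE Trans. Inf. Theory} 67, 2021. arXiv:1810.00744.
\bibitem[Man26]{Man26} L.~Man\v{c}inska. The right entanglement for perfect nonlocality and zero-error communication. arXiv:2610.06512, 2026.
\bibitem[MD26]{MD26} N.~Mghirbi and S.~Douglas. The Lov\'asz number is not alone: a continuum of R\'enyi points in the entanglement-assisted spectrum of graphs. arXiv:2610.20775, 2026.
\bibitem[MR16]{MR16} L.~Man\v{c}inska and D.~E. Roberson. Quantum homomorphisms. \emph{J. Combin. Theory Ser. B} 118, 2016.
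\bibitem[Nie99]{Nie99} M.~A. Nielsen. Conditions for a class of entanglement transformations. \emph{Phys. Rev. Lett.} 83, 1999.
\bibitem[PSS15]{PSS15} T.~Piovesan, G.~Scarpa and C.~Schaffner. Multiparty zero-error classical channel coding with entanglement. \emph{IEEE Trans. Inf. Theory} 61, 2015.
\bibitem[Sha56]{Sha56} C.~E. Shannon. The zero error capacity of a noisy channel. \emph{IRE Trans. Inf. Theory} 2, 1956.
\bibitem[Sta16]{Sta16} D.~Stahlke. Quantum zero-error source-channel coding and non-commutative graph theory. \emph{IEEE Trans. Inf. Theory} 62, 2016.
\bibitem[Str88]{Str88} V.~Strassen. The asymptotic spectrum of tensors. \emph{J. Reine Angew. Math.} 384, 1988.
\bibitem[Vra22]{Vra22} P.~Vrana. Noncommutative extensions of parameters in the asymptotic spectrum of graphs. arXiv:2207.10483, 2022.
\bibitem[Zui19]{Zui19} J.~Zuiddam. The asymptotic spectrum of graphs and the Shannon capacity. \emph{Combinatorica} 39, 2019.
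\end{thebibliography}

\end{document}
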